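# LORE: Online Distributionally Robust Reinforcement Learning with Minimax Regret up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online distributionally robust reinforcement learning with $\chi^2$ and KL uncertainty sets of radius $\sigma$, when the positive nominal transition probabilities are at least $p$. For i.i.d. initial states, horizon $H$, $S\ge5+\sqrt{2H}$ states, $A\ge2$ actions and a large number $K$ of episodes, we prove that the minimax regret is

$$\Theta\Big(\sqrt{\nu\,\kappa^{H-2}\,\ell^3\,SAK}\Big),\qquad \ell=\min\Big\{H,\frac{\kappa}{\kappa-1}\Big\}.$$

The implied constants are universal, and no logarithm is hidden. For $\chi^2$ sets, $\kappa=\nu=1+\sigma$. For KL sets, $\kappa$ and $\nu$ are given by one-dimensional problems in $\sigma$ and $p$. No coverage condition is needed. The result replaces the factor $e^{H^2}/\sigma$ in the KL bound of Ghosh, Atia and Wang by the exact exponential rate, and it shows that neither their $\chi^2$ bound nor their KL bound holds uniformly as stated. We also prove that a prescribed sequence of initial states can cost a further factor $\sqrt{\log H}$. Our algorithm is not claimed to run in polynomial time.

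## 1 Introduction

A policy trained in one environment is often deployed in a slightly different one. Distributionally robust reinforcement learning (DRRL) guards against this by maximizing the worst return over a ball of transition kernels around the training model [11, 17].

In the online version, the learner sees only trajectories of the training model. States that are rare in training may be common under the worst-case kernel, and the learner must still act well there. Lu et al. [16] and He et al. [10] control this mismatch through structural or coverage conditions. Ghosh, Atia and Wang [9, Theorem 1] dispense with them. They state regret bounds

$$\tilde O\Big(\sqrt{H^4(1+\sigma)SAK}\Big)\ \ (\chi^2),\qquad \tilde O\Big(\sqrt{H^4e^{2H^2}SAK/(p\sigma^2)}\Big)\ \ (\mathrm{KL}).$$

The second exceeds their lower bound by at least $e^{H^2}$. For ordinary MDPs, by contrast, the large-$K$ minimax regret is now known up to a constant [21]. This leads to our question:

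> ***What is the minimax regret of online DRRL without coverage conditions, up to a universal constant?***

### 1.1 Contributions

- We give an algorithm, LORE (Localize and Replay), with expected regret $O(\sqrt{\nu\kappa^{H-2}\ell^3SAK})$ under both divergences (Theorem 1). With probability $1-\delta$, the same bound holds with an extra factor $\sqrt{\log(e/\delta)}$.
- We prove a lower bound that matches the expected regret in all of $S,A,H,K,\sigma,p$ (Theorem 2). It contradicts both bounds displayed above (Section 6).
- We show that the restriction to i.i.d. initial states, which includes a fixed initial state, cannot be dropped at this precision (Theorem 3).

The matching bounds require $K$ to exceed a polynomial in $p^{-H}$ and the other parameters.

## 2 Related Work

**Distributionally robust RL.** Robust dynamic programming is due to Iyengar [11] and Nilim and El Ghaoui [17]. With a generative model, the sample complexity is polynomial in the horizon for $\chi^2$ sets [18] and, given a minimum transition probability, for KL sets [19].

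**Online DRRL.** The closest works are [9], whose model we use, and [10]. The latter bounds regret through a visitation ratio $C_{vr}$ and gives exponentially hard instances when that ratio is uncontrolled. Total variation sets are treated in [16], and average-reward KL problems of small radius in [12]. Exponential dependence on the horizon also arises for nested risk measures [7, 15, 20].

**Non-robust online RL.** Audibert and Bubeck [2] removed the logarithm from minimax bandit regret. Zamir et al. [21] did so for episodic MDPs and large $K$. Those results do not cover a robust objective, in which errors are weighted by a kernel that is never sampled.

**Techniques used here.** Our upper bound draws on reference value functions [22], the total variance argument [4], bonuses proportional to an inverse count [13], and designs that trade coverage against suboptimality [1, 8]. Our lower bounds draw on rare-transition chains [7], waiting actions [6], the averaging argument of [3], and multiscale constructions for linear bandits [14].

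## 3 Preliminaries and Problem Formulation

### 3.1 Robust Markov Decision Processes

A robust MDP (RMDP) has $S$ states, $A$ actions, horizon $H\ge2$, known rewards $r_h(s,a)\in[0,1]$, and an unknown nominal kernel $P^\star$. A *triple* is $x=(h,s,a)$ with $h<H$, and $P^\star(x)$ is its next-state law. We write $PV$ and $\mathrm{sd}_P(V)$ for the mean and standard deviation of $V$ under a law $P$.

The divergence $D(Q\|P)$ is $\sum Q^2/P-1$ (the $\chi^2$ case) or $\sum Q\log(Q/P)$ (the KL case). It is infinite unless $Q\ll P$. For $\sigma>0$, let

$$\rho_P(V)=\min\{QV: D(Q\|P)\le\sigma\}.$$

Let $Q_{P,V}$ be the minimizer of least divergence, which is unique by strict convexity. Let $w_{P,V}=Q_{P,V}/P$ on the support of $P$.

### 3.2 Policies and Robust Value Functions

The worst-case value of a Markov policy $\pi$ over the rectangular uncertainty set centered at a kernel $P$ satisfies [11, 17]

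$$V^\pi_{P,h}(s)=\sum_a\pi_h(a|s)\big[r_h(s,a)+\rho_{P(h,s,a)}(V^\pi_{P,h+1})\big],$$

where the last term is absent at $h=H$. The optimal value $V^\star_{P,h}$ satisfies the same equation with a maximum over $a$, and greedy policies attain it. We drop the subscript $P$ when $P=P^\star$.

### 3.3 Online DRRL

In episode $k$, the learner runs a Markov policy $\pi^k$ in $P^\star$ from an initial state $s_1^k$. Its regret is

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

Our algorithm chooses $\pi^k$ before seeing $s_1^k$. Our lower bounds allow it to be chosen afterwards.

Let $\bar u=1/(1+\sigma)$ for $\chi^2$ and $\bar u=e^{-\sigma}$ for KL. This is the least probability that the adversary can raise to one. Fix $0<p\le\bar u/4$ and $0<\xi_0\le1/S$. Let $\Delta_p$ be the set of laws whose positive entries are all at least $p$.

**Assumption 1.** Every row of $P^\star$ lies in $\Delta_p$. The initial states are i.i.d. from an unknown law $\xi$ whose positive entries are at least $\xi_0$.

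The first condition is Assumption 1 of [9]. Every pair $(P^\star,\xi)$ satisfies Assumption 1 for small enough $p$ and $\xi_0$. The learner knows $p$, $\sigma$ and $K$.

### 3.4 The Complexity Parameters

Let

$$g(u)=\max\{v: D(\mathrm{Ber}(v)\|\mathrm{Ber}(u))\le\sigma\},\qquad q=g(p),\qquad \kappa=\frac{q^2}{p}+\frac{(1-q)^2}{1-p}.$$

For $\chi^2$ this gives $\kappa=1+\sigma$. Define

$$\nu=\begin{cases}1+\sigma&(\chi^2),\\ \sup_{p\le u<\bar u}u(1-u)g'(u)^2&(\mathrm{KL}),\end{cases}\qquad \ell=\min\Big\{H,\frac\kappa{\kappa-1}\Big\},\qquad \Gamma=\nu\kappa^{H-2}\ell^3 .$$

Here $\kappa$ is the largest second moment of a one-step likelihood ratio. The parameter $\nu$ measures the difficulty of estimating one robust expectation.

For KL with $\sigma$ fixed and $p\to0$, the equation $D(\mathrm{Ber}(q)\|\mathrm{Ber}(p))=\sigma$ gives $q\sim\sigma/\log(1/p)$. Formula (10) below then yields

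$$\kappa\sim\frac{\sigma^2}{p\log^2(1/p)},\qquad \nu\ge(1+o(1))\frac{\sigma^2}{p\log^4(1/p)}.\tag{1}$$

Finally, let $\Lambda=SAH(1+1/\sigma)/(\xi_0p^H)$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 4 Localize and Replay (LORE)

### 4.1 Algorithm Design

The algorithm takes a parameter $m\ge2$ and sets $L=4m\log(SAHK)$ and $K_0=\lceil K^{4/5}\rceil$. If an instruction is ever undefined, it plays arbitrarily from then on.

**Stage 1: Localization.** Play arbitrarily for $\lceil K^{1/5}\rceil$ episodes, and let $\tilde\xi$ be the empirical law of their initial states. Then run $K_0$ episodes, indexed by $k$.

Let $N_k(x)$ count the visits to $x$ in the first $k-1$ of these episodes. Let $\hat P_N(x)$ be the empirical law of the first $N$ successors of $x$. Define

$$\mathcal C_k(x)=\big\{P\in\Delta_p:\|P-\hat P_N(x)\|_\infty\le\sqrt{L/N}\text{ for }1\le N\le N_k(x)\big\},\qquad\mathcal C_k=\prod_x\mathcal C_k(x).$$

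An action is *active* at $(h,s)$ if it is greedy there for some kernel in $\mathcal C_k$. Let $\Pi_k$ be the set of deterministic policies that use only active actions. A pair $(h,s)$ or a triple is *reachable* if some $\pi\in\Pi_k$ visits it with positive probability from $\tilde\xi$ under some $P\in\mathcal C_k$. Let $\mathcal X_k$ be the set of reachable triples.

In episode $k$, choose a least-visited triple in $\mathcal X_k$ and play a policy witnessing its reachability.

**Stage 2: One statistic per triple.** Freeze $(\mathcal C,\Pi,\mathcal X)$ at their values for $k=K_0+1$. Choose any $\tilde P\in\mathcal C$ and put $\tilde V=V^\star_{\tilde P}$.

Let $\iota=2$ for $\chi^2$ and $\iota=1$ for KL. For $x=(h,s,a)\in\mathcal X$, let $z_x$ be the function $w_{\tilde P(x),\tilde V_{h+1}}^{\iota}$ standardized to mean zero and variance one under $\tilde P(x)$. Set $z_x=0$ if that function is constant.

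Let $d^\pi(x)$ be the probability that $\pi$ visits $x$ under $(\tilde\xi,\tilde P)$, and let $J_P(\pi)=\tilde\xi V^\pi_{P,1}$. For functions on $\mathcal X$, use the weighted average

$$\langle f\rangle=\frac{\sum_{x\in\mathcal X}\omega_{h(x)}f(x)}{\sum_{x\in\mathcal X}\omega_{h(x)}},\qquad\omega_h=\kappa^{-(H-1-h)/2},$$

where $h(x)$ is the step of $x$. Form a list of $K_0$ policies by cycling through $x\in\mathcal X$, each time choosing $\pi\in\Pi$ with $d^\pi(x)>0$.

**Stage 3: Replay and extension.** At the start of epoch $i=0,1,\dots$, the list has length $T=T_i=2^iK_0$. Put $\beta_i=\sqrt{m\Gamma SA/T}$.

First play every entry of the list once, and let $M_0$ be the sum of $d^\pi$ over the list. Then, for $t=1,\dots,T$:

1. Let $\bar z_t(x)$ be the mean of $z_x$ over the successors of $x$ observed so far *in this epoch*.
2. For $x\in\mathcal X$, choose $P_t(x)\in\mathcal C(x)$ minimizing $|P_t(x)z_x-\bar z_t(x)|$. Elsewhere use $\tilde P$.
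3. Play the following policy and append it to the list:
$$\pi_t\in\arg\max_{\pi\in\Pi}\big\{J_{P_t}(\pi)+\beta_iT\langle d^\pi/M_{t-1}\rangle\big\}.\tag{2}$$
4. Set $M_t=M_{t-1}+d^{\pi_t}$.

The algorithm stops after $K$ episodes in total.

After localization, only one scalar per triple affects the values to first order. Replay fixes the initial sample allocation before the new noise is drawn, which avoids a union bound in the leading term. The bonus in (2) keeps all good policies covered. The counts then grow by a bounded factor per epoch on average, which avoids the logarithm in the usual sum of inverse counts.

### 4.2 Theoretical Guarantees

#### 4.2.1 Regret Bound

**Theorem 1 (Regret of LORE).** There is a universal $c_0$ with the following property. Under Assumption 1, for either divergence, every $m\ge2$ and every $K\ge(m\Lambda)^{c_0}$,

$$\big(\mathbb E\,\mathrm{Regret}(K)^m\big)^{1/m}\le C\sqrt{m\,\Gamma SAK}.$$

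Taking $m=2$ gives expected regret at most $C\sqrt{\Gamma SAK}$. Taking $m=\max\{2,\log(1/\delta)\}$ and applying Markov's inequality gives regret at most $C\sqrt{\Gamma SAK\log(e/\delta)}$ with probability $1-\delta$.

For $\chi^2$, $\Gamma$ does not involve $p$, so the floor need not be known. Run LORE with $m=2$ and $p=\min\{\bar u/4,1/\log K\}$. For any fixed $(P^\star,\xi)$ the hypotheses eventually hold, and hence

$$\limsup_{K\to\infty}\frac{\mathbb E\,\mathrm{Regret}(K)}{\sqrt K}\le C\sqrt{(1+\sigma)^{H-1}\min\{H,1+1/\sigma\}^3SA}.$$

#### 4.2.2 Sample Complexity

Dividing the expected regret by $K$ gives the usual online-to-batch guarantee.

**Corollary 1.** Take $m=2$ and $K\ge\max\{C\Gamma SA/\varepsilon^2,(2\Lambda)^{c_0}\}$. A policy $\hat\pi$ drawn uniformly from those played satisfies $\mathbb E[\xi V_1^\star-\xi V_1^{\hat\pi}]\le\varepsilon$.

## 5 Lower Bounds for Online RMDPs

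**Theorem 2 (Minimax lower bound).** Let $A\ge2$, $S\ge5+\sqrt{2H}$ and $K\ge\Lambda^{c_0}$. For either divergence and every algorithm, some instance satisfying Assumption 1 has

$$\mathbb E\,\mathrm{Regret}(K)\ge c\sqrt{\Gamma SAK}.$$

Moreover, some such instance with a fixed initial state has expected regret at least $c\sqrt{\Gamma AK}$.

**Proof sketch.** The state counts rare transitions, which have nominal probability $p$ and worst-case probability $q$. Summed over paths of length $t$, the squared worst-case probability divided by the nominal probability equals $\kappa^t$. At least half of this sum comes from a band of $O(\sqrt t)$ counts. We place an independent bandit problem at each count in the band. Appendix B gives the proof.

**Theorem 3 (Prescribed initial states are harder).** Consider $\chi^2$ sets with $\sigma=1$, $A=2$, $H\ge6$, $S\ge2\log_2H+12$ and $p\le1/(SH^2)$. For infinitely many $K$, there is a deterministic sequence of initial states on which every algorithm has

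$$\mathbb E\,\mathrm{Regret}(K)\ge c\sqrt{\Gamma SAK\log H}$$

for some RMDP with rows in $\Delta_p$.

## 6 Comparisons with Prior Works

The table lists leading terms.

| Work | $\chi^2$ | KL |
|---|---|---|
| He et al. [10] | $\tilde O\big(\sqrt{(1+\sigma)C_{vr}H^4S^3AK}\big)$ | $\tilde O\big((1+\frac{H\sqrt S}{\sigma p})\sqrt{C_{vr}H^2SAK}\big)$ |
| Ghosh et al. [9], as stated | $\tilde O\big(\sqrt{(1+\sigma)H^4SAK}\big)$ | $\tilde O\big(\frac{e^{H^2}}{\sigma}\sqrt{H^4SAK/p}\big)$ |
| Theorems 1 and 2 | $\Theta\big(\sqrt{(1+\sigma)^{H-1}\ell^3SAK}\big)$ | $\Theta\big(\sqrt{\nu\kappa^{H-2}\ell^3SAK}\big)$ |

For fixed $p$, our KL exponent is linear in $H$ rather than quadratic. As $\sigma\to0$, both of our rates reduce to the non-robust rate $\sqrt{H^3SAK}$ of [6, 21].

The bounds of [10] can be better on instances with small $C_{vr}$. However, a chain of rare transitions satisfies Assumption 1 and has $C_{vr}=(q/p)^{H-1}$. Since $q/p>\kappa$, their worst case over the class is exponentially larger than ours.

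**The bounds of [9] cannot hold uniformly.** We read $\tilde O$ as hiding universal constants and powers of $\log(SAHK/\delta)$. Taking $\delta=1/K$ turns those bounds into bounds in expectation. Apply Theorem 2 with a fixed initial state, $\sigma=1$, $A=2$, $S=\lceil5+\sqrt{2H}\rceil$, $\xi_0=1/S$ and $K=\lceil\Lambda^{c_0}\rceil$.

- For $\chi^2$, take $p=1/8$ and $H\to\infty$. Then $\log K=O(H)$, so the stated bound is $\mathrm{poly}(H)\sqrt K$. The lower bound is $c\,2^{H/2}\sqrt K$.
- For KL, take $H=3$ and $p\to0$. The stated bound is $\sqrt{K/p}\,\mathrm{polylog}(1/p)$. By (1), the lower bound is $c\sqrt K/(p\log^3(1/p))$.

The $\chi^2$ proof in [9] applies Azuma's inequality to the terms $P^\star\overline V_{h+1}-(\overline V_{h+1}-\underline V_{h+1})(s_{h+1})$. Their conditional mean is $P^\star\underline V_{h+1}$, which need not vanish. The KL proof incurs a factor $\exp(H^2/\underline\eta)$, where $\underline\eta$ is an assumed lower bound on a dual variable that is absent from the stated rate. Theorem 1 needs no such assumption.

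## 7 Conclusion

We determined the large-$K$ minimax regret of online $\chi^2$ and KL robust RL up to a universal constant. Our algorithm searches over policies and confidence sets, and we do not know whether the same rate is attainable in polynomial time. The constant-factor behavior for small $K$, and for $S<5+\sqrt{2H}$, also remains open.

## Appendix A. Proof of the Regret Bound

Write $a\preceq b$, or $a=O^*(b)$, if $|a|\le\Lambda^Cb$. "Since $K$ is large" refers to one of finitely many inequalities of the form $(\Lambda L)^C\le K^c$. All of them hold for $K\ge(m\Lambda)^{c_0}$ once $c_0$ is large enough. By Lemma A1, $\Gamma\ge c$.

### A.1 The Typical Event

For each triple, draw independent infinite lists of i.i.d. successors, one for Stage 1 and one for each epoch. The $N$th visit reveals the $N$th entry of the current list. This does not change the law of the interaction.

Let $n_k=\min_{x\in\mathcal X_k}N_k(x)$ and $n^\circ=9L/p^2$. Call episode $k$ of Stage 1 *useful* if it visits a triple with $N_k(x)\le\max\{n_k,n^\circ\}$. Let $\mathcal E$ be the event that all of the following hold:

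- $\|\tilde\xi-\xi\|_\infty\le\sqrt L\,K^{-1/10}$.
- $\|\hat P_N(x)-P^\star(x)\|_\infty\le\sqrt{L/N}$ for all $x$ and $N\le K$. In particular, $P^\star\in\mathcal C_k$ for all $k$.
- At all times, the number of useful episodes is at least half the sum of their conditional probabilities, minus $L$.

Hoeffding's inequality, Lemma T1 and a union bound give $\Pr(\mathcal E^c)\le K^{-m}$.

### A.2 Proof of Theorem 1

Condition on an outcome of Stage 1 in $\mathcal E$. Let $\epsilon\preceq\sqrt L\,K^{-2/5}$ be the common bound given by Lemma K1 at $k=K_0+1$. Since $K$ is large, the following pairs agree entrywise within a factor two:

- $\tilde\xi$ and $\xi$;
- $\tilde P(x)$ and $P^\star(x)$, for $x\in\mathcal X$;
- $d^\pi$ and the visit probabilities of $\pi\in\Pi$ under $(\xi,P^\star)$ or $(\tilde\xi,P^\star)$.

Let $\mathrm{gap}(\pi)=\tilde\xi(V_1^\star-V_1^\pi)$. Extend $\mathrm{gap}$ and $d^\pi$ linearly to distributions $\mu$ on $\Pi$. Since $P^\star\in\mathcal C$, the set $\Pi$ contains an optimal policy.

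Let the last epoch run to completion, which can only increase the regret. Every epoch has $T_i\le K$.

**Step 1: The noise in one epoch.** Fix an epoch $i$. The initial list guarantees

$$M_0(x)\ge\tfrac12\lfloor K_0/|\mathcal X|\rfloor\,\xi_0p^H\ge8L/p.\tag{3}$$

Let $\mathcal F_i$ be the event that, for all $x\in\mathcal X$ and $t$, the epoch has visited $x$ at least $M_{t-1}(x)/8$ times before $\pi_t$ is chosen. By Lemma T1 and (3), it fails with probability at most $SAHe^{-L}$.

Let $\bar Z_{x,N}$ be the mean of $z_x-P^\star(x)z_x$ over the first $N$ entries of this epoch's list for $x$. The summands are centered, are bounded by $2/\sqrt p$, and have variance at most 2. Define

$$G(x)=\frac{M_0(x)}m\sum_{l\ge0}2^{3l/4}\sup_{N\ge2^lM_0(x)/8}\bar Z_{x,N}^2 .$$

The vector $M_0$ is determined before the epoch starts. Conditionally on the earlier epochs, Lemma T2 therefore gives

$$\|G(x)\|_m\le C\sum_{l\ge0}2^{-l/4}\le C.\tag{4}$$

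Put $e_t(x)=(P_t(x)-P^\star(x))z_x$. Since $P^\star(x)$ is a candidate for $P_t(x)$, we have $|e_t(x)|\le2|\bar z_t(x)-P^\star(x)z_x|$. Choose $l$ with $2^lM_0(x)\le M_{t-1}(x)<2^{l+1}M_0(x)$. On $\mathcal F_i$, this gives

$$e_t^2/m\le8\,G\,M_0^{-1/4}M_{t-1}^{-3/4}\le8\,G/M_0.\tag{5}$$

Let $y=M_T/M_0$. Using $M_t\le2M_{t-1}$ and comparing with an integral, we get

$$\sum_t\frac{d^{\pi_t}}{M_{t-1}}\le\sum_t\frac{d^{\pi_t}}{M_0^{1/4}M_{t-1}^{3/4}}\le8y^{1/4}.\tag{6}$$

**Step 2: Regret and coverage.** Define

$$R_i=\frac1{T\beta_i}\sum_{t=1}^T\mathrm{gap}(\pi_t),\qquad \mathrm{cov}_i(\mu)=T\langle d^\mu/M_0\rangle.$$

The next epoch starts from $M_T$, so $\mathrm{cov}_{i+1}(\mu)=2T\langle d^\mu/M_T\rangle$. By Lemma K2,

$$|J_{P_t}(\pi)-J_{P^\star}(\pi)|\le C\beta_i\Big(1+\sqrt{T\langle d^\pi e_t^2\rangle/m}\Big).$$

Fix $\mu$ with $\mathrm{gap}(\mu)\le\beta_i$. The index (2) of $\pi_t$ is at least the $\mu$-average of the index. With Jensen's inequality and $M_{t-1}\le M_T$, this gives

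$$\frac{\mathrm{gap}(\pi_t)}{\beta_i}+\frac{\mathrm{cov}_{i+1}(\mu)}2\le C\Big(1+\sqrt{\tfrac Tm\langle d^\mu e_t^2\rangle}+\sqrt{\tfrac Tm\langle d^{\pi_t}e_t^2\rangle}\Big)+T\Big\langle\frac{d^{\pi_t}}{M_{t-1}}\Big\rangle .$$

Average over $t$, and apply Jensen's inequality, (5) and (6). The two terms on the right involving $\pi_t$ contribute at most $C\langle Gy^{1/4}\rangle^{1/2}+8\langle y^{1/4}\rangle$. By Cauchy–Schwarz, on $\mathcal F_i$,

$$R_i+\mathrm{cov}_{i+1}(\mu)\le C\Big(1+\sqrt{T\langle Gd^\mu/M_0\rangle}+\langle G^2\rangle^{1/2}+\langle y^{1/2}\rangle^{1/2}\Big).\tag{7}$$

**Step 3: Growth of the counts.** For the analysis only, let $\mu_i$ maximize

$$\langle\log d^\mu\rangle-\mathrm{gap}(\mu)/\beta_i.$$

The maximum is finite and attained, and $d^{\mu_i}>0$ on $\mathcal X$. Crucially, $\mu_i$ does not depend on any data from Stage 3. Differentiating towards $\pi\in\Pi$ gives

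$$\langle d^\pi/d^{\mu_i}\rangle\le1+\big(\mathrm{gap}(\pi)-\mathrm{gap}(\mu_i)\big)/\beta_i.$$

Taking $\pi$ optimal shows that $\mathrm{gap}(\mu_i)\le\beta_i$. Averaging over $\pi_1,\dots,\pi_T$ shows that $\langle(M_T-M_0)/(Td^{\mu_i})\rangle\le1+R_i$. By Cauchy–Schwarz,

$$\langle y^{1/2}\rangle\le1+\big\langle\sqrt{(M_T-M_0)/M_0}\big\rangle\le1+\sqrt{(1+R_i)\,\mathrm{cov}_i(\mu_i)}.$$

The last term of (7) is thus at most $1+\sqrt{1+R_i}+\sqrt{\mathrm{cov}_i(\mu_i)}$. Absorbing $C\sqrt{1+R_i}$ into the left side gives, on $\mathcal F_i$,

$$R_i+\mathrm{cov}_{i+1}(\mu)\le C\Big(1+\sqrt{T\langle Gd^\mu/M_0\rangle}+\langle G^2\rangle^{1/2}+\sqrt{\mathrm{cov}_i(\mu_i)}\Big).\tag{8}$$

**Step 4: A contracting recursion.** Let $I_i$ be the indicator of $\mathcal F_0\cap\dots\cap\mathcal F_{i-1}$, with $I_0=1$. Define

$$X_i=\sup\big\{\|I_i\,\mathrm{cov}_i(\mu)\|_m:\ \mu\text{ nonrandom},\ \mathrm{gap}(\mu)\le\beta_i\big\}.$$

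Conditional Minkowski and (4) give $\|I_iT\langle Gd^\mu/M_0\rangle\|_m\le CX_i$ for each such $\mu$. Since $m\ge2$, they also give $\|\langle G^2\rangle^{1/2}\|_m\le C$.

Take norms in (8), using $\|\sqrt Z\|_m\le\sqrt{\|Z\|_m}$ and $\beta_{i+1}\le\beta_i$. This yields

$$\max\{\|I_{i+1}R_i\|_m,\,X_{i+1}\}\le C(1+\sqrt{X_i})\le C'+X_i/2$$

for a universal $C'$. By (3), $X_0\preceq1$. Hence

$$\|I_{i+1}R_i\|_m\le C+2^{-i}O^*(1).\tag{9}$$

**Step 5: Summation.** Epoch $i$ plays exactly the list as it stands at the end of that epoch. The total gap of this list is at most

$$K_0\epsilon+\sum_{i'\le i}\sqrt{m\Gamma SAT_{i'}}\,R_{i'}.$$

There are at most $1+\log_2K$ epochs. By (9), the total gap in Stage 3, restricted to the event that every $\mathcal F_i$ holds, has $L^m$ norm at most

$$\sqrt{m\Gamma SA}\,\big(C\sqrt K+O^*(L^2K^{2/5})\big)\le C\sqrt{m\Gamma SAK}.$$

The regret of a Stage 3 episode lies in $[0,\epsilon]\subseteq[0,1]$, and its conditional mean is at most twice the gap of the policy played. By Azuma's inequality, the sum of the deviations from these means has $L^m$ norm at most $C\sqrt{mK}$.

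By Lemma K1, Stage 1 costs $O^*(LK^{2/5})\le\sqrt K$. Finally, $\mathcal E$ or some $\mathcal F_i$ fails with probability at most $2K^{-m}$. Since the regret over $K$ episodes is at most $HK$, this event adds at most $2H$ to the $L^m$ norm. ∎

### A.3 Key Lemmas

**Lemma K1 (Localization).** On $\mathcal E$, there is $k_1\preceq L$ such that the following holds for $k_1\le k\le K_0+1$. For $x\in\mathcal X_k$, the members of $\mathcal C_k(x)$ have a common support and sup-norm diameter $O^*(\sqrt{L/k})$. For reachable $(h,s)$, $\pi\in\Pi_k$ and $P,P'\in\mathcal C_k$,

$$|V^\pi_{P,h}(s)-V^\star_{P',h}(s)|\preceq\sqrt{L/k}.$$

*Proof.* If $N_k(x)\ge n^\circ$, then $\mathcal C_k(x)$ has diameter less than $p$. All its members therefore have the support of $P^\star(x)$.

Consider a path witnessing the reachability of the triple chosen in episode $k$. Stop the path at its first triple with count at most $\max\{n_k,n^\circ\}$. Every earlier transition has true probability at least $p$. So the episode is useful with conditional probability at least $\xi_0p^H$.

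The sets $\mathcal X_k$ decrease, so $n_k$ is nondecreasing. Counting the useful episodes before $k$ gives

$$\tfrac12\xi_0p^H(k-1)-L\le SAH\big(\max\{n_k,n^\circ\}+1\big).$$

For $k\ge k_1$ with a suitable $k_1\preceq L$, this forces $n_k\ge n^\circ$ and $k\preceq n_k$. The first claim follows.

An active action at a reachable pair with $h<H$ forms a reachable triple, and its successors are reachable. On such triples, $\rho$ is $O^*(1)$-Lipschitz in the row by Lemma A2. It is 1-Lipschitz in the values on the support. Each $V_P^\star$ with $P\in\mathcal C_k$ is a maximum over active actions.

Backward induction now shows that the optimal action values of any two kernels in $\mathcal C_k$ differ by $O^*(\sqrt{L/k})$ on reachable triples. An active action is greedy for one kernel, so at a reachable pair it is $O^*(\sqrt{L/k})$-greedy for all of them. A second backward induction proves the last claim. ∎

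For $V$ with values in $[0,j]$, define

$$\tau_j(P,V)=\min\big\{2j\sqrt\nu,\ \mathrm{sd}_P(V)+j\sqrt{\kappa-1}\big\}.$$

**Lemma K2 (Value error).** On $\mathcal E$, let $P\in\mathcal C$, $\pi\in\Pi$ and $e(x)=(P(x)-P^\star(x))z_x$. Then

$$|J_P(\pi)-J_{P^\star}(\pi)|\le C\sqrt{\Gamma SA\langle d^\pi e^2\rangle}+K^{-1/2}.$$

*Proof.* Write $V_h=V_h^\pi$, $\delta_h=|V^\pi_{P,h}-V_h|$, $j=H-h$ and $\tau(x)=\tau_j(P^\star(x),V_{h+1})$. Sums over $h$ run from $1$ to $H-1$. We will use

$$\omega_h^{-1}\kappa^{h-1}=\kappa^{H-2}\omega_h,\qquad\sum_h\omega_hj^i\le C\ell^{i+1}\quad(i=0,1,2).$$

Let $Q(x)$ maximize $Q\delta_{h+1}$ over the ball around $P^\star(x)$. For reachable $x=(h,s,\pi_h(s))$, Lemmas K1 and A4 give

$$\delta_h(s)\le\tau(x)|e(x)|+O^*(\epsilon^{3/2})+Q(x)\delta_{h+1}.$$

Also $\delta_H=0$. Let $\mathbb E$ refer to a trajectory under $(\tilde\xi,P^\star,\pi)$. Let $W_h$ be the likelihood ratio of its first $h$ transitions under $Q$ relative to $P^\star$. By Lemma A1, $\mathbb EW_h^2\le\kappa^h$. Unrolling the recursion gives

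$$|J_P(\pi)-J_{P^\star}(\pi)|\le\sum_h\mathbb E\big[W_{h-1}\tau(x_h)|e(x_h)|\big]+O^*(\epsilon^{3/2}).$$

The remainder is $O^*(L^{3/4}K^{-3/5})$, which is at most $K^{-1/2}$ since $K$ is large. Moreover, $\sum_h\omega_h\mathbb E\,e(x_h)^2\le CSA\ell\langle d^\pi e^2\rangle$. By Cauchy–Schwarz, it suffices to prove

$$\Sigma:=\sum_h\omega_h^{-1}\mathbb E[W_{h-1}^2\tau(x_h)^2]\le C\nu\kappa^{H-2}\ell^2 .$$

If $\kappa\ge2$, then $\ell\le2$, and the claim follows from $\tau\le2j\sqrt\nu$.

Suppose $\kappa<2$, so that $\kappa-1\le2/\ell$. Let $w=Q(x)/P^\star(x)$. Since $P^\star(x)(w-1)^2\le\kappa-1$, we have

$$\tau(x)\le\mathrm{sd}_{P^\star(x)}(wV_{h+1})+2j\sqrt{\kappa-1}.$$

The Bellman equation gives $Q(x)V_{h+1}\ge(V_h(s)-1)_+$. Hence $(Q(x)V_{h+1})^2\ge V_h(s)^2-2(j+1)$. With $\alpha_h=\mathbb E[W_{h-1}^2V_h(s_h)^2]$, it follows that

$$\mathbb E\big[W_{h-1}^2\,\mathrm{sd}_{P^\star(x_h)}(wV_{h+1})^2\big]\le\alpha_{h+1}-\alpha_h+4j\kappa^{h-1}.$$

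Since $\alpha_{h+1}\le\kappa^hj^2$, summation by parts gives

$$\sum_h\omega_h^{-1}(\alpha_{h+1}-\alpha_h)\le\alpha_H+(1-\kappa^{-1/2})\sum_h\omega_h^{-1}\alpha_{h+1}\le C\kappa^{H-2}\ell^2.$$

The other terms of $\Sigma$ total at most $C\kappa^{H-2}\sum_h\omega_h\big(j+(\kappa-1)j^2\big)\le C\kappa^{H-2}\ell^2$. Since $\nu\ge c$, the claim follows. ∎

### A.4 Auxiliary Lemmas

Joint convexity of $D$ makes $g$ concave. Consequently $g$ is nondecreasing, $g(u)/u$ is nonincreasing, and $g'\le1/p$ on $[p,\bar u)$. Also, $g(u)<1$ exactly when $u<\bar u$.

For KL and $u<\bar u$, put $w_+=g(u)/u$ and $w_-=(1-g(u))/(1-u)$. Implicit differentiation gives

$$g'(u)=\frac{w_+-w_-}{\log(w_+/w_-)}=\int_0^1w_+^tw_-^{1-t}\,dt.\tag{10}$$

**Lemma A1 (The parameters).**

(a) If $P\in\Delta_p$ and $D(Q\|P)\le\sigma$, then $\sum Q^2/P\le\kappa$.

(b) We have $\nu\ge c$. Moreover, some $u_0\in[p+p^2/20,\,3/4]$ with $u_0<\bar u$ satisfies $u_0(1-u_0)g'(u_0)^2\ge c\nu$.

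*Proof.* (a) This is immediate for $\chi^2$. For KL, data processing gives $Q(s)/P(s)\le g(P(s))/P(s)\le q/p$. Apply Lemma T3 to $Q/P$ and the likelihood ratio of $\mathrm{Ber}(q)$ to $\mathrm{Ber}(p)$.

(b) For $\chi^2$, $g(u)=u+\sqrt{\sigma u(1-u)}$ when $u\le\bar u$. At $u_0=\bar u/3$,

$$u_0(1-u_0)g'(u_0)^2\ge\frac2{9(1+\sigma)}+\frac\sigma{36}\ge c(1+\sigma).$$

For KL, let $u\le\bar u/2$ and $y=1-g(u)$. With $\mathsf h$ the binary entropy, the active constraint gives $\sigma\ge(1-y)(\sigma+\log2)-\mathsf h(y)$. So one of $y(\sigma+\log2)$ and $\mathsf h(y)$ is at least $\frac12\log2$. In either case,

$$y\ge\frac1{10(1+\sigma)}\ge\frac p{10}.$$

At $u=\bar u/2$, concavity gives $g'(u)\ge y/u$. Hence $\nu\ge e^\sigma y^2\ge c$.

Because $g'$ is nonincreasing, some $u_1\in[p,\bar u/2]$ has $u_1(1-u_1)g'(u_1)^2\ge\nu/4$. Take $u_0=u_1+p^2/20$. This raises $g$ by at most $p/20$, so each of $w_+$ and $w_-$ falls by at most a factor two. By (10), $g'(u_0)\ge g'(u_1)/2$. ∎

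**Lemma A2 (Subgradient).** Let $P\in\Delta_p$, let $V$ take values in $[0,j]$, and let $w=w_{P,V}$. There is $\lambda\in[0,j/\sigma]$ such that $\phi=-\lambda w^\iota$ satisfies $\mathrm{sd}_P(\phi)\le\tau_j(P,V)$ and

$$\rho_{P'}(V)\ge\rho_P(V)+(P'-P)\phi$$

for every $P'$ with the same support as $P$.

*Proof.* Work on the support. Slater's condition holds, so the divergence constraint has a Lagrange multiplier $\lambda\ge0$. Evaluating the Lagrangian at $P$ gives $\rho_P(V)\le PV-\lambda\sigma$, and hence $\lambda\le j/\sigma$. If $\lambda=0$, then $\rho_P(V)=\min V$ and both claims are trivial.

Let $\lambda>0$. The constraint is then active. For some $\eta$, we have $w=(\eta-V)_+/(2\lambda)$ for $\chi^2$, and $w=e^{(\eta-V)/\lambda}$ for KL.

Represent $D$ by the generator $f(t)=t^2-1$ or $f(t)=t\log t-t+1$. Pointwise, $\min_{t\ge0}\{t(V-\eta)+\lambda f(t)\}$ is attained at $t=w$. It equals $\phi+\gamma$, where $\gamma=-\lambda$ or $\gamma=\lambda$ respectively. So every $Q'$ in the ball around $P'$ satisfies

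$$Q'V\ge\eta+\gamma-\lambda\sigma+P'\phi,$$

with equality at $(P',Q')=(P,Q_{P,V})$. This proves the subgradient inequality.

In both cases, $\phi=\varphi(V)$ and $w=\varphi'(V)$ for a concave $C^1$ function $\varphi$. Since $Pw=1$, some $t_0\in[0,j]$ has $\varphi'(t_0)=1$. Monotonicity of $\varphi'$ gives

$$|\phi-\varphi(t_0)-(V-t_0)|\le j|w-1|.$$

Hence $\mathrm{sd}_P(\phi)\le\mathrm{sd}_P(V)+j\sqrt{\kappa-1}$. For $\chi^2$, this is also at most $2j\sqrt\nu$.

For KL, let $a=\min w<1<b=\max w$, so that $\lambda\log(b/a)\le j$. Let $w_u$ be the mean-one variable equal to $b$ with probability $u$, and to $a_u=(1-ub)/(1-u)$ otherwise. Consider $u$ in the interval from $P(w=b)\ge p$ to $(1-a)/(b-a)$.

At the left endpoint, $w_u$ is a conditional expectation of $w$, so $\mathbb Ew_u\log w_u\le\sigma$. At the right endpoint, $a_u=a$, and convexity gives $\mathbb Ew_u\log w_u\ge\sigma$. So equality holds for some $u$ in the interval. For this $u$, we have $a_u\ge a>0$ and $g(u)=ub<1$. By Lemma T3 and (10),

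$$\mathrm{sd}_P(\phi)=\lambda\,\mathrm{sd}_P(w)\le j\,\frac{\sqrt{u(1-u)}\,(b-a_u)}{\log(b/a_u)}\le j\sqrt\nu.\qquad∎$$

**Lemma A3 (Stability of the adversary).** If $P,P'\in\Delta_p$ have the same support and $\|P-P'\|_\infty\le\epsilon$, then $\|Q_{P,V}-Q_{P',V}\|_2\le2\sqrt\epsilon/p$ for every $V$.

*Proof.* Work on the simplex over the common support. There, $D(\cdot\|P)$ and $D(\cdot\|P')$ are 1-strongly convex in $\ell_2$ and differ by at most $\theta=\epsilon/p^2$.

Write $Q=Q_{P,V}$ and $Q'=Q_{P',V}$. By symmetry, assume $Q'V\le QV$. By our tie-breaking rule, $Q$ minimizes $D(\cdot\|P)$ on $\mathcal H=\{R:RV\le QV\}$. Therefore

$$\tfrac12\|Q'-Q\|_2^2\le D(Q'\|P)-D(Q\|P).$$

If $D(Q\|P)=\sigma$, the right side is at most $\theta$. Otherwise $Q$ is a local, and hence global, minimizer of $R\mapsto RV$ on the simplex. Then $Q'V=QV$, and $Q'$ minimizes $D(\cdot\|P')$ on the same set $\mathcal H$. In that case the right side is at most $2\theta$. ∎

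**Lemma A4 (One statistic suffices).** Let $P,P',\tilde P\in\Delta_p$ have a common support and pairwise sup-norm distances at most $\epsilon\le1$. Let $V,V',\tilde V$ take values in $[0,j]$ with $j\le H$. Suppose $V$ and $V'$ are within $\epsilon$ of $\tilde V$ on the support. Let $z$ be the standardization of $w_{\tilde P,\tilde V}^\iota$ under $\tilde P$. Then

$$|\rho_P(V)-\rho_{P'}(V)|\le\tau_j(P',V')\,|(P-P')z|+O^*(\epsilon^{3/2}).$$

*Proof.* Let $V_t=\tilde V+t(V-\tilde V)$. The concave Lipschitz function $t\mapsto\rho_P(V_t)$ has derivative $Q_{P,V_t}(V-\tilde V)$ almost everywhere, and likewise for $P'$. By Lemma A3, replacing $V$ by $\tilde V$ changes $\rho_P(V)-\rho_{P'}(V)$ by $O^*(\epsilon^{3/2})$.

For $R\in\{P,P'\}$, let $\lambda_R$ and $\phi_R$ be given by Lemma A2 at $(R,\tilde V)$. The two subgradient inequalities give

$$|\rho_P(\tilde V)-\rho_{P'}(\tilde V)|\le\max_R|(P-P')\phi_R|.$$

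Put $\psi_R=-\lambda_Rw_{\tilde P,\tilde V}^\iota$. Densities are at most $1/p$ and $\lambda_R\le H/\sigma$, so Lemma A3 gives $\|\phi_R-\psi_R\|_\infty\preceq\sqrt\epsilon$. Since $\psi_R$ is an affine function of $z$,

$$|(P-P')\phi_R|\le\mathrm{sd}_{\tilde P}(\psi_R)\,|(P-P')z|+O^*(\epsilon^{3/2}).$$

For any laws and functions,

$$|\mathrm{sd}_R(f)-\mathrm{sd}_{R'}(f')|\le\|f-f'\|_\infty+\|f\|_\infty\sqrt{3\|R-R'\|_1}.$$

Combining this with Lemma A2 gives

$$\mathrm{sd}_{\tilde P}(\psi_R)\le\tau_j(R,\tilde V)+O^*(\sqrt\epsilon)\le\tau_j(P',V')+O^*(\sqrt\epsilon).$$

Finally, $\|z\|_\infty\le p^{-1/2}$, so $|(P-P')z|\preceq\epsilon$. ∎

## Appendix B. Proofs of the Lower Bounds

Consider a transition with two successors of values $v_0\le v_1$, where the first has nominal probability $u$. Its robust expectation is $g(u)v_0+(1-g(u))v_1$. A deterministic transition cannot be perturbed.

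Both constructions use absorbing states $\top$ and $\bot$. Unspecified rewards are zero, and unspecified transitions lead to $\bot$. Actions have no effect unless stated.

### B.1 Hard Instances for Theorem 2

Set

$$b=\max\{1,\lfloor\ell/4\rfloor\},\qquad t=H-2b,\qquad\theta=\frac{q^2}{p\kappa},\qquad\varsigma=1+\sqrt{2t\theta(1-\theta)}.$$

Then $t\ge0$ and $b\ge\ell/8$. Also $\kappa^t\ge\kappa^{H-2}/e$. This is clear if $b=1$. Otherwise it follows from $2(b-1)\le\ell-1$ and $\kappa\le\ell/(\ell-1)$.

**The band.** At step $h\le t+1$, the band consists of the integers $j\in[0,h-1]$ with $|j-(h-1)\theta|\le\varsigma$. It has at most $2\varsigma+1\le S-2$ levels. Use

$$n=\Big\lfloor\frac{S-2}{2\varsigma+1}\Big\rfloor\ge\frac S{12\varsigma}$$

copies of the band, reusing state labels across steps. An episode starts at level 0 of a uniformly random copy.

At steps $h\le t$, the level increases by one with probability $p$ and otherwise stays unchanged. A path that exits above the band goes to $\bot$. A path that exits below it goes to $\top$.

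**The bandits.** A *cell* is a copy together with a level $j$ at step $t+1$. It pays $(H-j)/(H+1)$ at that step.

At steps $t+1,\dots,t+b-1$, one action waits in the cell and the others are *arms*. At step $t+b$, all actions are arms. Each cell thus has

$$B=(b-1)(A-1)+A\ge\max\{2,bA/2\}$$

arms. An arm with parameter $u$ leads to $\bot$ with probability $u$ and to $\top$ otherwise. The state $\top$ pays 1 at step $t+1$ and at each of the last $b$ steps.

Let $n_j$ count the paths that stay in the band and end at level $j$. Put

$$d_j=n_jp^j(1-p)^{t-j},\qquad q_j=n_jq^j(1-q)^{t-j}.$$

All arms have the parameter $u_0$ of Lemma A1, except for one hidden arm in each cell with $n_j>0$. That arm has parameter $u_0-\epsilon_j$, where

$$\epsilon_j=\frac18\sqrt{\frac{u_0(1-u_0)Bn}{d_jK}}.$$

The hidden arms are chosen independently and uniformly. Since $d_j\ge p^H$ and $K\ge\Lambda^{c_0}$, we have $\epsilon_j\le p^2/20$ and $b\epsilon_j/p\le1/(H+1)$. In particular, Assumption 1 holds.

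### B.2 Proof of Theorem 2

**Robust values.** A policy induces a distribution over the arms of each cell. The value of a cell at step $t+1$ is

$$\frac{H-j}{H+1}+b\big(1-\mathbb E\,g(u)\big),$$

where $u$ is the parameter of the arm drawn. Since $b\epsilon_j/p\le1/(H+1)$, this value is nonincreasing in $j$ for every policy. It lies between the values $0$ of $\bot$ and $1+b$ of $\top$.

By backward induction, the same ordering holds at earlier steps, and the adversary raises the level with probability $q$ at each of them. So the regret of an episode is at least

$$b\,g'(u_0)\sum_jq_j\epsilon_j\big(1-\pi(\text{hidden arm}\mid j)\big),\tag{11}$$

where the sum runs over the cells of its copy with $n_j>0$. Here we used $g(u_0)-g(u_0-\epsilon_j)\ge\epsilon_jg'(u_0)$, which follows from concavity.

**Information.** Condition on all initial states. Fix a cell at level $j$, and fix the hidden arms of all other cells. Let $K'$ be the number of episodes in its copy. Let $T_a$ be the sum, over those episodes, of the probability that the policy assigns to arm $a$ of this cell. Then $\sum_aT_a=K'$.

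Let $\mathbb P_a$ be the law of the history when $a$ is hidden. Let $\mathbb P_0$ be the law when this cell has no hidden arm. The chain rule and the bound $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le d_j\,\mathbb E_0[T_a]\,\frac{2\epsilon_j^2}{u_0(1-u_0)}.$$

If $K'\le4K/n$, the average of these divergences over $a$ is at most $1/8$. By the inequalities of Pinsker and Jensen,

$$\frac1B\sum_a\mathbb E_aT_a\le\frac{K'}B+\frac{K'}4\le\frac{3K'}4.$$

The variable $K'$ is binomial with mean $K/n\ge1$. Therefore

$$\mathbb E\big[K'\mathbf 1\{K'\le4K/n\}\big]\ge\frac Kn-\frac{n\,\mathbb EK'^2}{4K}\ge\frac K{2n}.$$

Summing (11) over episodes and cells, the expected regret under the prior is at least

$$\frac K8\,b\,g'(u_0)\sum_jq_j\epsilon_j\ge c\,b\sqrt{\nu BnK}\sum_j\frac{q_j}{\sqrt{d_j}}.\tag{12}$$

**The sum over levels.** We have $q_j^2/d_j=\kappa^t\lambda_j$, where $\lambda_j=n_j\theta^j(1-\theta)^{t-j}$. This is the probability that a walk with $\mathrm{Ber}(\theta)$ increments stays in the band and ends at $j$.

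Kolmogorov's maximal inequality gives $\sum_j\lambda_j\ge1/2$. Lemma T4 gives $\max_j\lambda_j\le C/\varsigma$. Hence $\sum_j\sqrt{\lambda_j}\ge c\sqrt\varsigma$, and (12) is at least

$$c\sqrt{\nu\kappa^tb^3A\,n\varsigma K}\ge c\sqrt{\Gamma SAK}.$$

Some choice of hidden arms attains at least this average. The same proof with $n=1$ gives the statement for a fixed initial state. ∎

### B.3 Proof of Theorem 3

Here $\Gamma=2^{H+2}$, and the robust expectation over a fair coin is the smaller of the two values. Let $\top$ pay 1 at every step. A *thinned move* to a state goes there with probability $1/2$ and to $\top$ otherwise. Its robust expectation is the value of the target state.

**Construction.** Let $J=\lfloor\log_2(H-4)\rfloor$ and $n=\lfloor(S-J-2)/4\rfloor\ge S/8$. Let $K$ be a multiple of $J$, large enough that

$$\gamma=\tfrac18\sqrt{Jn2^H/K}$$

satisfies $2^J\gamma\le1/8$. Define the grid $\mathcal G=\{1-g(1/4)+i\gamma:0\le i<2^J\}$. Let $y_2,\dots,y_{H-3}$ list all its points, with repetitions allowed.

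There are $n$ copies of four states $\mathsf w,\mathsf l,\mathsf r,\mathsf z$. Each copy has an independent uniform parameter $v\in\mathcal G$.

- At $\mathsf w$ and step $h\in[2,H-3]$, one action makes a thinned move to $\mathsf w$. The other *guesses* $y_h$ and moves to $\mathsf l$ or $\mathsf r$ by a fair coin. At step $H-3$, both actions guess.
- At step $h+1$, the state $\mathsf l$ pays $(1-y_h)/2$ and makes a thinned move to $\mathsf z$. The state $\mathsf r$ pays $(1+y_h)/2$ and moves to $\bot$.
- Before step $H-1$, the state $\mathsf z$ makes thinned moves to itself. At step $H-1$, it moves to $\bot$ with the probability $u$ satisfying $1-g(u)=v$, and otherwise to $\top$.

Since $g'\ge1$ on $[1/8,1/4]$, the parameter $u$ lies in that interval. The KL divergence between the final transitions for two parameters $v,v'$ is thus at most $10(v-v')^2$.

There are also $J$ initial states. Initial state $j\in\{1,\dots,J\}$ moves to each copy's $\mathsf w$ with probability $4^{-j}/n$, and otherwise to $\top$. All rows lie in $\Delta_p$. The initial states are presented in the order $J,J-1,\dots,1$, each for a phase of $K/J$ episodes.

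**Robust values.** A guess $y$ has value

$$\min\{v+(1-y)/2,\ (1+y)/2\}=(1+v-|v-y|)/2.$$

So a policy loses $\mathbb E|v-y|/2$ at $\mathsf w$, where $y$ is its possibly random guess.

Let $P$ be the row of initial state $j$, and let $V=V_2^\star$. The function $Z=H-1-V$ is nonnegative and vanishes outside a set of probability $4^{-j}\le1/4$. Cauchy–Schwarz gives $PZ\le\mathrm{sd}_P(V)$. Hence

$$w=1+(PV-V)/\mathrm{sd}_P(V)$$

is nonnegative. It has mean and variance one, and by Cauchy–Schwarz it is a worst-case density for $V$.

At each copy, $V\le1$, so $PV-V\ge(H-1)/2$. Also $\mathrm{sd}_P(V)\le2^{-j}(H-1)$. Thus $w\ge2^{j-1}$ at each copy. Using this feasible density against the learner's policy, the regret of the episode is at least

$$\frac{2^{-j-2}}n\sum_{\text{copies}}\mathbb E|v-y|.\tag{13}$$

**Information.** Every policy reaches a given copy's final transition with probability $4^{-j}2^{3-H}/n$ in phase $j$. By the end of that phase, the expected number of such visits is at most $\frac43\,4^{-j}2^{3-H}K/(Jn)$.

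Pair the grid points by flipping the binary digit of $i$ with weight $2^{j-1}$. Fix the parameters of the other copies. The laws of the history through phase $j$ under two paired parameters have KL divergence at most

$$\frac{80}{3}\cdot\frac{K\gamma^2}{Jn2^H}<\frac12.$$

Their total variation distance is therefore at most $1/2$. The paired parameters differ by $2^{j-1}\gamma$, so the guess in each episode of phase $j$ has average error at least $2^{j-3}\gamma$.

By (13), every episode has expected regret at least $\gamma/32$ under the prior. The total is at least $c\sqrt{Jn2^HK}\ge c\sqrt{\Gamma SAK\log H}$. ∎

## Appendix C. Technical Lemmas

**Lemma T1 (see [5]).** Let $I_k$ be adapted indicators with conditional means $p_k$. With probability at least $1-e^{-L}$, we have $\sum_{k\le n}I_k\ge\frac12\sum_{k\le n}p_k-L$ for all $n$.

*Proof.* The process $\exp\sum_{k\le n}(p_k/2-I_k)$ is a nonnegative supermartingale. Apply Ville's inequality. ∎

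**Lemma T2.** Let $Z_1,Z_2,\dots$ be i.i.d. and centered, with variance at most 2 and $|Z_1|\le2/\sqrt p$. Let $\bar Z_N$ be the mean of the first $N$. If $m\ge2$ and $N_0\ge m/p$, then $\|\sup_{N\ge N_0}\bar Z_N^2\|_m\le Cm/N_0$.

*Proof.* We may round $N_0$ up. The sample means form a reverse martingale. The inequalities of Doob and Bernstein give

$$\Big\|\sup_{N\ge N_0}|\bar Z_N|\Big\|_{2m}\le2\|\bar Z_{N_0}\|_{2m}\le C\Big(\sqrt{\frac m{N_0}}+\frac m{N_0\sqrt p}\Big)\le C\sqrt{\frac m{N_0}}.\qquad∎$$

**Lemma T3.** Let $w,w'\ge0$ have mean one. Suppose that $w'$ takes two values $0<a<b$, that $w\le b$, and that $\mathbb Ew\log w\le\mathbb Ew'\log w'$. Then $\mathbb Ew^2\le\mathbb Ew'^2$.

*Proof.* We use the classical interpolation argument for moment problems. Let $F$ be the quadratic that is tangent to $f(t)=t\log t$ at $a$ and equals $f$ at $b$. Its leading coefficient is positive because $f''>0$.

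The interpolation error is $f'''(\zeta)(t-a)^2(t-b)/6$ for some $\zeta>0$. Since $f'''<0$, we have $F\le f$ on $(0,b]$, and also at $0$ by continuity. Hence

$$\mathbb EF(w)\le\mathbb Ef(w)\le\mathbb Ef(w')=\mathbb EF(w').$$

The means agree, so the claim follows. ∎

**Lemma T4.** Every atom of $\mathrm{Bin}(t,\theta)$ is at most $C/(1+\sqrt{t\theta(1-\theta)})$.

*Proof.* By Fourier inversion, each atom is at most

$$\frac1{2\pi}\int_{-\pi}^{\pi}\exp\big(-2t\theta(1-\theta)\sin^2(y/2)\big)\,dy.$$

This is at most 1. The inequality $|\sin(y/2)|\ge|y|/\pi$ also bounds it by a Gaussian integral of order $1/\sqrt{t\theta(1-\theta)}$. ∎
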